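# Consistent variance estimation under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based variance estimators are conservative because the variance involves products of potential outcomes that are never observed together. Interference creates many more such products and is generally thought to make the problem worse. We show that it often makes the problem disappear. The unidentified part of the variance is determined, up to universal constants, by a semidefinite program that involves neither the design nor the point estimator. Under a growth condition, and allowing an asymptotically negligible change of design, the true variance is consistently estimable if and only if this part is negligible relative to the worst-case variance. The criterion fails for standard experiments without interference. We prove that it holds for the Horvitz–Thompson estimator under all designs at once on sparse random networks with growing degrees, for both direct and total effects. On an arbitrary network, only nearly complete clusters can make the unidentified part as large as the number of unobservable products suggests. Wald intervals can therefore have asymptotically exact coverage, however heterogeneous the effects are.

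## 1 Introduction

In design-based causal inference, the potential outcomes are fixed and all uncertainty comes from the assignment. The variance of an effect estimator then depends on pairs of potential outcomes that no assignment reveals together. Since Neyman (1923), the response has been to estimate an upper bound and accept intervals that are too wide.

Interference multiplies the unobservable pairs. Harshaw, Middleton and Sävje (2021) take consistent variance estimation to be out of reach in this setting, and they use convex optimization to select a bound. Their theory guarantees that the bound is valid and admissible. It does not say how far the bound is from the variance, or whether some other kind of estimator could come much closer.

We answer these questions for the worst case over bounded outcomes. Interference does enlarge the unidentified part of the variance. On a broad class of networks, however, it enlarges the variance much more, whatever design is used. An optimized bound then estimates the variance itself.

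The paper makes two main contributions. First, in Sections 4 and 5, we characterize when the variance is estimable. We define a number $\kappa$ that depends only on the network and the estimand. No variance estimator, quadratic or not, has worst-case bias below $\kappa/(8n)$, and an optimized quadratic bound has bias at most $\kappa/n$. If the worst-case variance is $R/n$, the criterion for consistent estimation is $\kappa=o(R)$.

Second, in Section 6, we show that the criterion is commonly met. Take any network with independent edges, comparable expected degrees of order $d\to\infty$, and vanishing edge probabilities. For the direct effect, $\kappa$ is at most of order $\sqrt d$, while $R/\sqrt d$ diverges for the Horvitz–Thompson estimator under every design. A parallel result for the total effect has a sparsity condition that is sharp up to logarithmic factors. We also give a structural theorem for fixed networks.

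## 2 Illustration and Preview of Main Results

An unbiased estimator has variance $\mathrm E[\hat\tau^2]-\tau^2$. The first term has an unbiased estimator, so the difficulty lies in the unobservable products in $\tau^2$.

Consider one school with $m$ students, in an experiment that randomizes many schools as clusters. Let $a_i,b_i\in[-1,1]$ be the outcomes of student $i$ under two exposures. The school's contribution to $n^2\mathrm{Var}(\hat\tau)$ can be of order $m^2$. If no product $a_ib_j$ can ever be observed, the unobservable sum $\sum_{i,j}a_ib_j$ ranges from $-m^2$ to $m^2$. A constant share of the variance is then unidentified.

Suppose instead that $a_ib_j$ is unobservable exactly when entry $(i,j)$ of a Hadamard matrix $H$ is positive. About half of the products are still unobservable. But

$$
\Big|\sum_{\text{unobservable}}a_ib_j-\sum_{\text{observable}}a_ib_j\Big|=|a^\top Hb|\le m^{3/2}
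$$

for all outcomes. The observable products thus determine the unobservable sum up to a negligible error. They can be sampled by departing from the cluster design in a small share of the schools.

One might suspect that a better design would reduce the variance until the remaining error matters again. Our main result rules this out on sparse random networks.

**Main result** (informal; Theorems 3 and 5). *Let the network have independent edges, comparable expected degrees of order $d\to\infty$, and edge probabilities tending to zero. With probability tending to one, the following holds for every design that satisfies a growth condition. After a negligible modification, the variance of the Horvitz–Thompson estimator of the direct effect can be estimated consistently, uniformly over bounded potential outcomes. The same holds for the total effect if the edge probabilities are $o(1/(d\log d))$.*

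## 3 Related Work

Without interference, Robins (1988) and Aronow, Green and Lee (2014) tighten Neyman's bound, and Mukerjee, Dasgupta and Rubin (2018) trace the problem to the term $\tau^2$ for general designs. Conservativeness is known to vanish under constant effects, and when a vanishing share of the population is sampled (Abadie et al., 2020). Our mechanism is related to the second case, since interference limits how many outcomes can be observed. Rare observation is not sufficient, however, because the number of unobservable pairs grows at the same time.

Under interference, Aronow and Samii (2017) give a general bound, which Harshaw, Middleton and Sävje (2021) improve by optimization. We build on the latter's slack matrices. Gao and Ding (2025), Park and Wager (2026) and Yap (2026) develop other conservative estimators. Yap also shows that quadratic variance estimators are inconsistent in general under heterogeneous means. To our knowledge, no earlier work characterizes the networks on which the true variance is estimable.

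Kandiros et al. (2024) introduce the conflict graph, together with a design whose variance is controlled by its largest eigenvalue. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study the minimax risk of point estimation. The former obtain lower bounds from independent sets and from the square root of the degree, and they treat random regular graphs. We use their independent-set idea in one special case. In general we need a lower bound that exceeds the square root of the degree, on networks that may have very large independent sets.

Several of our tools are borrowed. We use Krivine's rounding, as presented by Alon and Naor (2006), and the cut-norm approach to sparse graphs of Guédon and Vershynin (2016). Theorem 4 combines a four-cycle count, as in Balla, Hambardzumyan and Tomon (2025), with the hyperplane argument of Rothvoß (2014). Supplementing a design with a small random sample for variance estimation goes back at least to Zinger (1980).

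## 4 The Variance and Its Unidentified Part

### 4.1 Preliminaries

There are $n$ units in a known network, and each receives a binary treatment. A unit's outcome may depend arbitrarily on the treatments in its neighborhood, which includes the unit itself. For each unit, we fix two different treatment patterns on this neighborhood, called the exposures $e_1$ and $e_0$. The estimand is

$$
\tau=\frac1n\sum_{i=1}^n\big[y_i(e_1)-y_i(e_0)\big].
$$

For the *direct effect*, $e_1$ treats only the unit itself. For the *total effect*, it treats the whole neighborhood. In both cases $e_0$ treats no one in the neighborhood.

Collect the $2n$ numbers $y_i(e_1)$ and $-y_i(e_0)$ in a vector $\theta$, so that $\tau=\mathbf 1^\top\theta/n$. Our only restriction on the outcomes is $\theta\in\Theta=[-1,1]^{2n}$.

Two coordinates *conflict* if their patterns disagree about the treatment of some unit. Let $\Omega$ be the set of ordered conflicting pairs, and let $D$ be the largest degree in the resulting conflict graph. A set of coordinates can be observed under one assignment exactly when it is conflict free.

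An *experiment* consists of a random assignment $Z$ and a square-integrable weight vector $V\in\mathbb R^{2n}$. Their joint distribution is known and does not depend on $\theta$. We require that $V_k=0$ unless $Z$ reveals $\theta_k$, and that $\mathrm E[V]=\mathbf 1$. The point estimator is $\hat\tau=V^\top\theta/n$. The Horvitz–Thompson estimator under any design with positive exposure probabilities is an example, and it has $V\ge0$.

With $A=\mathrm{Cov}(V)$, we have $\mathrm{Var}(\hat\tau)=\theta^\top A\theta/n^2$. The normalized worst-case variance is

$$
R=\max_{\theta\in\Theta}\,n\,\mathrm{Var}_\theta(\hat\tau).
$$

A *variance estimator* $\hat v$ is any function of the randomization and the observed outcomes.

### 4.2 The Minimal Slack

A quadratic variance bound has the form $\theta^\top(A+S)\theta/n^2$, where the slack matrix $S$ is positive semidefinite and cancels $A$ on unobservable pairs. If $k$ and $\ell$ conflict, then $V_kV_\ell=0$, so $A_{k\ell}=-1$. The constraints imposed by conflicts are therefore the same in every experiment.

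**Definition 1.** The *minimal slack* is

$$
\kappa=\min\Big\{\frac1n\sum_{k}w_k:\ 0\preceq S\preceq\mathrm{diag}(w),\ \ S_{k\ell}=1\text{ for all }(k,\ell)\in\Omega\Big\}.
$$

This is an instance of the program OPT-VB of Harshaw, Middleton and Sävje. Its solution overstates the variance by at most $\kappa/n$ on $\Theta$.

The program has a second interpretation. The matrix $\mathrm{diag}(w)-S$ is positive semidefinite and equals $-1$ on $\Omega$, as the covariance matrix of an experiment does. Hence $\kappa$ is also the value of a semidefinite relaxation of the problem of finding the best experiment. This is behind the first part of the following proposition. Proofs are collected in the supplement.

**Proposition 1.**

*(a) Every experiment satisfies $\kappa\le(\pi/2)R$.*

*(b) If $I_1,J_1,I_2,J_2,\dots$ are disjoint sets with $I_t\times J_t\subseteq\Omega$, then $\kappa\ge(4/n)\sum_t|I_t||J_t|$. In particular, $\kappa\ge4$.*

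### 4.3 No Estimator Avoids the Minimal Slack

**Theorem 1.** *For every experiment and every variance estimator with finite mean,*

$$
\sup_{\theta\in\Theta}\big|\mathrm E_\theta[\hat v]-\mathrm{Var}_\theta(\hat\tau)\big|\ge\frac{\kappa}{8n}.
$$

*If the bias is nonnegative on $\Theta$, the right side can be replaced by $\kappa/(4n)$. Moreover, every variance estimator satisfies*

$$
\sup_{\theta\in\Theta}\Pr{}_\theta\Big(|\hat v-\mathrm{Var}_\theta(\hat\tau)|\ge\frac{\kappa}{16n}\Big)\ge\frac{\kappa}{16R}.
$$

The proof also applies when $\Omega$ is enlarged to all pairs that a given design never reveals together. For every experiment, an optimized quadratic bound is thus within a factor of four, in worst-case bias, of the best conservative estimator of any form.

### 4.4 Examples

Suppose the network consists of disjoint cliques of size $m$, and consider the total effect. Proposition 1(b) gives $\kappa\ge4m$, and a block diagonal slack matrix of ones attains this value. Assigning the cliques by fair coins gives $R=4m$, so $\kappa=R$. The case $m=1$ is the setting without interference.

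The Aronow–Samii bound adds $(\theta_k+\theta_\ell)^2$ for every edge of the conflict graph. At $\theta=\mathbf 1$, these terms contribute a bias of $4\bar D/n$, where $\bar D$ is the average conflict degree. This has the optimal order for cliques. Section 6 shows that $\kappa$ is often of much smaller order.

## 5 Estimating the Variance

### 5.1 Precision of the Variance Estimator

A design may rarely or never reveal a pair that does not conflict. We therefore allow a small modification. We draw a sparse conflict-free set $\Pi$ of coordinates, overwrite the assignment so that these are observed, and reweight the original observations that survive. The bound is estimated from $\Pi$ by inverse probability weighting. As is customary, we treat the required probabilities and covariances as known.

Let $\beta=(\|A\|+D)/R$, where $\|\cdot\|$ denotes the operator norm.

**Theorem 2.** *For every experiment and every $\varepsilon\in(0,1]$, there is a modified experiment, with point estimator $\hat\tau'$ and variance estimator $\hat v$, such that for all $\theta\in\Theta$,*

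$$
\mathrm E[(\hat\tau'-\hat\tau)^2]\le\frac{\varepsilon R}{n},\qquad
0\le\mathrm E[\hat v]-\mathrm{Var}(\hat\tau')\le\frac\kappa n,\qquad
\mathrm{Var}(\hat v)\le C\,\frac{D^2\beta^3}{\varepsilon^2n}\Big(\frac Rn\Big)^2,
$$

*where $C$ is a universal constant.*

The estimator is conservative in finite samples on every network. For it to be precise, we need the growth condition

$$
D^2\beta^3=o(n).\tag{1}
$$

This condition excludes experiments whose variance is dominated by a few outcomes. It allows $D=o(\sqrt n)$ when $\beta$ is bounded, and it always holds if $\|A\|=O(D)$ and $D=o(n^{1/5})$.

### 5.2 When the Variance Is Estimable

**Definition 2.** The variance is *consistently estimable* along a sequence of experiments if there are experiments coupled with them, with point estimators $\hat\tau'$ and variance estimators $\hat v$, such that

$$
\sup_{\theta\in\Theta}\mathrm E_\theta[(\hat\tau'-\hat\tau)^2]=o(R/n)
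\quad\text{and}\quad
\sup_{\theta\in\Theta}\Pr{}_\theta\big(|\hat v-\mathrm{Var}_\theta(\hat\tau')|>\delta R/n\big)\to0
$$

for every $\delta>0$.

The first requirement prevents us from gaining estimability by giving up precision. The second concerns the true variance rather than a bound.

**Theorem 3.** *Under (1), the variance is consistently estimable if and only if $\kappa=o(R)$. Necessity holds without (1).*

By Proposition 1(a), the criterion holds whenever some other experiment has a worst-case variance of smaller order. Under (1), conservativeness is therefore unavoidable only in experiments that attain the optimal rate among unbiased linear procedures.

Definition 2 measures errors against the worst-case variance. This gives ratio consistency under the usual non-superefficiency condition (Harshaw, Sävje and Wang, 2022).

**Corollary 1.** *Suppose that (1) holds and $\kappa=o(R)$. Take $\hat\tau'$ and $\hat v$ from Theorem 2, with $\varepsilon\to0$ sufficiently slowly. Along any sequence in $\Theta$ with $\liminf n\mathrm{Var}(\hat\tau)/R>0$, the ratio $\hat v/\mathrm{Var}(\hat\tau)$ tends to one in probability. If $\hat\tau$ is also asymptotically normal, the coverage of $\hat\tau'\pm z_{1-\alpha/2}\sqrt{\max(\hat v,0)}$ tends to $1-\alpha$.*

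## 6 Networks on Which the Variance Is Estimable

### 6.1 Networks Without Clusters

A *$\delta$-cluster of size $s$* is a pair of sets $I$ and $J$, each with at least $s$ coordinates, such that at least a share $1-\delta$ of the pairs in $I\times J$ conflict. Proposition 1(b) shows that complete clusters can make $\kappa$ of order $D$. The next theorem shows that this cannot happen without nearly complete ones.

**Theorem 4.** *For all $\gamma,\delta\in(0,1)$, there is $\eta>0$ such that every conflict graph with $\kappa\ge\gamma D$ contains a $\delta$-cluster of size $\eta D$.*

Thus $\kappa=o(D)$ if, for one fixed $\delta$, the largest $\delta$-cluster has size $o(D)$. Dense communities are allowed, provided that a fixed share of the pairs in every large part of them can be observed together.

On such networks, the criterion holds for every experiment with $R$ at least of order $D$. For example, under a Bernoulli design with a common treatment probability, a unit with $d_i$ neighbors receives the direct exposure with probability at most $1/(d_i+1)$. The Horvitz–Thompson estimator then has $R\ge\mathrm{tr}(A)/n\ge n^{-1}\sum_id_i$, which is of order $D$ when the degrees are comparable.

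The next corollary assumes neither normality nor non-superefficiency.

**Corollary 2.** *Suppose that $\kappa=o(D)$ and $D=o(n^{1/9})$. There are experiments with $R=O(D)$ and Wald intervals whose coverage tends to $1-\alpha$, uniformly over $\{\theta\in\Theta:\|\theta\|^2\ge cn\}$ for every fixed $c>0$.*

### 6.2 Sparse Random Networks

The best experiment can have $R$ far below $D$. To cover all designs, we must bound $\kappa$ from above and the variance of every design from below.

Fix $a\in(0,1]$. Suppose that the edges of the network appear independently with probabilities $p_{ij}\le p$, that every expected degree lies in $[ad,d]$, and that $d\to\infty$. The probabilities are otherwise arbitrary, so the model includes latent space models and block models with many small blocks. Inference is conditional on the network, and both the design and the outcomes may depend on it.

Let $R^*$ be the infimum of $R$ over all experiments with $V\ge0$ on the realized network.

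**Theorem 5.** *There is $c>0$, depending only on $a$, such that the following hold.*

*(a) For the direct effect, if $p\to0$, then*

$$
\kappa=O_p(\sqrt d)\qquad\text{and}\qquad
\Pr\Big(R^*\ge c\min\big\{d/\log d,\ \sqrt{d/p}\big\}\Big)\to1.
$$

*(b) For the total effect, if $dp\to0$, then*

$$
\kappa=O_p(d^{3/2}+d^3p)\qquad\text{and}\qquad
\Pr\big(R^*\ge c\,d^2/\log d\big)\to1.
$$

*Hence $\kappa/R^*\to0$ in probability in case (a), and in case (b) if $dp\log d\to0$. If $p_{ij}\ge ad/n$ for all $i\ne j$, the restriction $V\ge0$ can be dropped.*

An experiment must avoid conflicts in every realization, whereas a slack matrix only has to be positive semidefinite. The theorem shows that the first requirement is far more costly on these networks.

Part (b) is nearly sharp. Let the network consist of separate schools of size $m$, with edge probability $d/(m-1)$ within each school. If $m/(d^2\log d)\to\infty$, the theorem applies. If $m\le d^2/(7\log d)$, a union bound over pairs shows that a given school has diameter at most two with probability tending to one. Proposition 1(b) then gives $\kappa\ge(4-o_p(1))m$, while randomizing schools gives $R=4m$. The transition therefore occurs when communities are about as large as two-step neighborhoods.

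## 7 Concluding Remarks

Unbiased variance estimation is impossible in every experiment we have considered, but consistent estimation often is possible. The familiar impossibility comes from settings in which conflicts form complete clusters, and the setting without interference is one of them. Experimenters can find out which case they face before collecting outcomes. Semidefinite programming gives $\kappa$ to any desired accuracy, and $R$ to within a factor $\pi/2$.

Our positive results require correctly specified exposures of the kind described in Section 4.1, bounded outcomes, condition (1), and a small change of design. We do not know whether (1) can be weakened substantially, or whether Theorem 5 holds for weights of arbitrary sign in the general model. We have not optimized constants or studied how large the degrees must be in practice.

---

# Supplement

## S1 Proofs

Write $K=2n$, and let $\Gamma(k)$ be the set of coordinates that conflict with $k$. We use three standard facts.

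**(F1)** If $A\succeq0$, there is $w$ with $A\preceq\mathrm{diag}(w)$ and $\sum_kw_k\le(\pi/2)\max_{\theta\in\Theta}\theta^\top A\theta$. This is the dual form of the theorem of Nesterov (1998).

**(F2)** Let $c_0=\sinh^{-1}(1)\approx0.881$. For finite families of unit vectors $u_k$ and $v_\ell$, there are unit vectors $u_k'$ and $v_\ell'$ with $\langle u_k',v_\ell'\rangle=\sin(c_0\langle u_k,v_\ell\rangle)$. This is Krivine's lemma (see Alon and Naor, 2006).

**(F3)** For unit vectors $u,v$ and a standard Gaussian vector $g$, the signs of $\langle g,u\rangle$ and $\langle g,v\rangle$ have correlation $(2/\pi)\arcsin\langle u,v\rangle$.

Averaging over random signs gives $\mathrm{tr}(A)\le nR$. We also have $1\le R\le2\|A\|$, where the first inequality follows from Proposition 1.

### S1.1 Theorem 1: The Minimal Slack Is Unavoidable

**Lemma S1.**

*(i) There is a symmetric matrix $F$, supported on $\Omega$, with nuclear norm at most $K$ and $\mathbf 1^\top F\mathbf 1=n\kappa/2$, such that $F_{k\ell}=\langle u_k,v_\ell\rangle$ for unit vectors $u_k,v_\ell$.*

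*(ii) There are distributions $Q$ and $Q'$ on $\{-1,1\}^K$ with the same marginal on every conflict-free set, such that*

$$
\mathrm E_Q[(\mathbf 1^\top\theta)^2]-\mathrm E_{Q'}[(\mathbf 1^\top\theta)^2]\ge n\kappa/4.
$$

*(iii) Every $K\times K$ matrix $M$ satisfies*

$$
\frac{n\kappa}8\le\max_{\theta\in\Theta}|\theta^\top M\theta|+\sum_{(k,\ell)\in\Omega}|1-M_{k\ell}|.
$$

*Proof.* (i) The program for $n\kappa$ is strictly feasible. Its Lagrangian is

$$
\sum_kw_k-\langle X,\mathrm{diag}(w)-S\rangle-\langle X',S\rangle+\langle Y,\mathbf 1\mathbf 1^\top-S\rangle,
$$

where $X,X'\succeq0$ and $Y$ is symmetric and supported on $\Omega$. Strong duality gives multipliers with $X_{kk}=1$, $Y=X-X'$ and $\mathbf 1^\top Y\mathbf 1=n\kappa$. Since $Y$ has zero diagonal, $X$ and $X'$ are Gram matrices of unit vectors $x_k$ and $x_k'$. Take $F=Y/2$, $u_k=(x_k,x_k')/\sqrt2$ and $v_k=(x_k,-x_k')/\sqrt2$. The nuclear norm of $F$ is at most $(\mathrm{tr}X+\mathrm{tr}X')/2=K$.

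(ii) By averaging over a uniformly random set, there is $I$ with $\sum_{k\in I,\ell\notin I}F_{k\ell}\ge n\kappa/8$. Using (F2), let $\theta_k=\mathrm{sign}\langle g,u_k'\rangle$ for $k\in I$ and $\theta_\ell=\mathrm{sign}\langle g,v_\ell'\rangle$ for $\ell\notin I$. Let $Q$ be the law of $\theta$, and let $Q'$ be its law after the signs outside $I$ are reversed.

By (F3), $\mathrm E_Q[\theta_k\theta_\ell]=2c_0F_{k\ell}/\pi$ for $k\in I$ and $\ell\notin I$. The difference in (ii) is therefore at least

$$
4\cdot\frac{2c_0}{\pi}\cdot\frac{n\kappa}8\ge\frac{n\kappa}4.
$$

If $U$ is conflict free, the Gaussian variables indexed by $U\cap I$ are uncorrelated with those indexed by $U\setminus I$. The two families are independent and symmetric, so reversing one of them preserves the joint law.

(iii) Replace the entries of $M$ on $\Omega$ by ones, and call the result $M'$. The form $(\mathbf 1^\top\theta)^2-\theta^\top M'\theta$ contains no conflicting pair, so it has the same mean under $Q$ and $Q'$. By (ii), $n\kappa/4\le2\max_\Theta|\theta^\top M'\theta|$. The triangle inequality gives the claim. ∎

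*Proof of Theorem 1.* Set all potential outcomes outside $\theta$ to zero. Draw $\theta$ from $Q$ or $Q'$, independently of the randomization. The observed coordinates are conflict free, so the data have the same law in both cases.

The bias at $\theta$ is $\mathrm E_\theta[\hat v-\hat\tau^2]+\tau^2$. Its mean under $Q$ therefore exceeds its mean under $Q'$ by at least $\kappa/(4n)$. This gives both statements about bias.

For the last statement, truncate $\hat v$ to $[0,R/n]$, which cannot increase its error. The absolute error is then at most $R/n$, and its mean is at least $\kappa/(8n)$ for some $\theta$. If it reaches $\kappa/(16n)$ with probability $q$, then $\kappa/8\le\kappa/16+Rq$. ∎

### S1.2 Theorem 2: Attaining the Minimal Slack

**Step 1: A slack matrix of small norm.** Let $(S,w)$ be optimal in Definition 1, and let $H=\{k:w_k>4D\}$. Set the rows and columns of $S$ in $H$ to zero. Then add the matrix of the form $(\theta_k+\theta_\ell)^2$ for every conflict edge that meets $H$.

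The result $\tilde S$ is positive semidefinite, equals one on $\Omega$, and has norm at most $4D+2D=6D$. On $\Theta$,

$$
\theta^\top\tilde S\theta\le\sum_{k\notin H}w_k+4D|H|\le n\kappa.
$$

**Step 2: The supplementary sample.** Let $\rho=\varepsilon/(8\beta D)$. Since $\beta\ge1/2$, we have $\rho D\le1/4$. Independently of $(Z,V)$, draw a conflict-free set $\Pi$ with probability proportional to $(\rho/(1-\rho))^{|\Pi|}$.

Let $N_k$ indicate that $\Pi\cap\Gamma(k)$ is empty. Given $\Pi\setminus\{k\}$, the coordinate $k$ belongs to $\Pi$ with probability $\rho N_k$. Thus

$$
\nu_k=\mathrm E[N_k]\ge1-\rho D\ge3/4,\qquad \pi_k=\Pr(k\in\Pi)\in[3\rho/4,\rho].
$$

Given $k\in\Pi$, the rest of $\Pi$ follows the same model on the graph with $k$ and $\Gamma(k)$ deleted. Hence $\pi_{k\ell}=\Pr(k,\ell\in\Pi)\ge(3\rho/4)^2$ outside $\Omega$.

Every function $f$ satisfies

$$
\mathrm{Var}f(\Pi)\le\frac43\,\mathrm E\sum_{k\in\Pi}\big(f(\Pi)-f(\Pi\setminus\{k\})\big)^2.\tag{S1}
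$$

To see this, consider the reversible chain that resamples a uniformly chosen coordinate from its conditional law. Two states that differ only at $j$ coalesce if $j$ is chosen. They acquire a new difference only if a member of $\Gamma(j)$ is chosen, and then with probability at most $\rho$. The expected Hamming distance therefore contracts by the factor $1-(1-\rho D)/K$.

By path coupling, the contraction extends to all pairs of states, and a contraction factor $1-\lambda$ implies a spectral gap of at least $\lambda$ (Levin and Peres, 2017, Theorems 14.6 and 13.1). The gap is thus at least $3/(4K)$. The Dirichlet form is $(1-\rho)/K$ times the expectation in (S1), which proves (S1). The argument applies equally to induced subgraphs.

**Step 3: The modified experiment.** Overwrite $Z$ with the treatment patterns of the coordinates in $\Pi$. This reveals $\Pi$, as well as every previously revealed $k$ with $N_k=1$. Put $\zeta_k=N_k/\nu_k-1$ and $V_k'=V_k(1+\zeta_k)$. Then $\mathrm E[V']=\mathbf 1$, so this defines an experiment.

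For any $x\in\mathbb R^K$, (S1) gives

$$
\mathrm E[(\zeta^\top x)^2]\le(4/3)^3\rho\sum_j\Big(\sum_{k\in\Gamma(j)}|x_k|\Big)^2\le3\rho D^2\|x\|^2.
$$

Also $\mathrm E[\zeta_k^2]\le4\rho D/3$. With $\circ$ denoting the entrywise product, independence gives

$$
\begin{aligned}
\mathrm E[((V'-V)^\top x)^2]
&=\mathrm E[(\zeta^\top x)^2]+\mathrm E[(\zeta\circ x)^\top A(\zeta\circ x)]\\
&\le3\rho D(D+\|A\|)\|x\|^2=\tfrac38\varepsilon R\|x\|^2.
\end{aligned}
$$

This proves the first claim of the theorem. It also shows that $A'=\mathrm{Cov}(V')\preceq2A+RI$.

**Step 4: The variance estimator.** The matrix $B=A'+\tilde S$ is positive semidefinite and vanishes on $\Omega$. Let $\hat v=f(\Pi)/n^2$, where

$$
f(\Pi)=\sum_{k,\ell\in\Pi}\frac{B_{k\ell}\theta_k\theta_\ell}{\pi_{k\ell}}.
$$

Its bias is $\theta^\top\tilde S\theta/n^2$, which gives the second claim.

We have $\|B\|\le6\beta R$. By Proposition 1(a), $\theta^\top B\theta\le6nR$ on $\Theta$, and so $\mathrm{tr}(B)\le6nR$. Since $B\succeq0$, both $\|B\|_F^2$ and $\|B\theta\|^2$ are at most $36\beta nR^2$.

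For $k\in\Pi$,

$$
f(\Pi)-f(\Pi\setminus\{k\})=\frac{B_{kk}\theta_k^2}{\pi_k}+2\theta_k\sum_{\ell\in\Pi\setminus\{k\}}\frac{B_{k\ell}\theta_\ell}{\pi_{k\ell}}.
$$

Given $k\in\Pi$, this has mean $(2\theta_k(B\theta)_k-B_{kk}\theta_k^2)/\pi_k$. By (S1) for the conditional model, its conditional variance is $O(\rho^{-3}\sum_\ell B_{k\ell}^2)$. Applying (S1) to $f$ now gives

$$
\mathrm{Var}f(\Pi)=O\big(\rho^{-1}\|B\theta\|^2+\rho^{-2}\|B\|_F^2\big)=O(\beta nR^2/\rho^2).
$$

Substituting the value of $\rho$ gives the third claim. ∎

### S1.3 Theorem 3: The Criterion for Estimability

Suppose that $\kappa=o(R)$. By (1), we can choose $\varepsilon\to0$ with $D^2\beta^3/(\varepsilon^2n)\to0$. Theorem 2 and Chebyshev's inequality then verify Definition 2.

Conversely, suppose that $\kappa\ge cR$ along a subsequence, for some $c>0$. By Minkowski's inequality, any modification allowed by Definition 2 has worst-case variance $(1+o(1))R/n$. Apply Theorem 1 to the modified experiment. For large $n$ in the subsequence and some $\theta$, the error is at least $cR/(16n)$ with probability at least $c/17$. ∎

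### S1.4 Theorem 4: Large Slack Implies a Cluster

Take $F$ from Lemma S1. It has at most $KD$ nonzero entries, each at most one in absolute value, and their sum is at least $\gamma KD/4$. Hence $\|F\|_F^2\ge(\gamma/4)^2KD$.

Hölder's inequality for the eigenvalues gives $(\sum\lambda^2)^3\le(\sum|\lambda|)^2\sum\lambda^4$. With $h=(\gamma/4)^6$, it follows that

$$
hKD^3\le\mathrm{tr}(F^4)\le\sum_{(k,\ell)\in\Omega}\ \sum_{i\in\Gamma(\ell),\,j\in\Gamma(k)}|F_{ij}|.
$$

For some $(k,\ell)$, the inner sum is at least $hD^2$. It has at most $D^2$ terms. There is therefore a sign $s$ such that at least $hD^2/4$ of its pairs satisfy $sF_{ij}\ge h/2$. All these pairs conflict.

Draw independent standard Gaussian vectors $g_1,\dots,g_t$, and set

$$
I=\{i\in\Gamma(\ell):\langle g_r,u_i\rangle>0\text{ for all }r\},\qquad
J=\{j\in\Gamma(k):s\langle g_r,v_j\rangle>0\text{ for all }r\}.
$$

By (F3), a pair in $\Gamma(\ell)\times\Gamma(k)$ lies in $I\times J$ with probability

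$$
4^{-t}\big(1+(2/\pi)\arcsin(sF_{ij})\big)^t.
$$

This equals $4^{-t}$ if the pair does not conflict. Let $C_1$ and $C_0$ count the conflicting and non-conflicting pairs in $I\times J$. Choose $t$, depending only on $\gamma$ and $\delta$, with $(h/4)(1+h/\pi)^t\ge1+1/\delta$. Then

$$
\mathrm E[C_1-C_0/\delta]\ge4^{-t}D^2.
$$

Some realization thus has $C_0\le\delta C_1$ and $|I||J|\ge4^{-t}D^2$. Both sets have at most $D$ elements, so each has at least $4^{-t}D$. ∎

### S1.5 Theorem 5: Sparse Random Networks

Let $G$ be the adjacency matrix of the network, $P=\mathrm E[G]$ and $W=G-P$. For an $n\times n$ matrix, write $\|M\|_\square=\max\{x^\top My:x,y\in[-1,1]^n\}$. Since $np\ge ad$, we have $n/d\to\infty$ in case (a) and $n/d^2\to\infty$ in case (b). We take $n$ large throughout.

**Step 1: The slack for the direct effect.** For sign vectors $x$ and $y$, the variable $x^\top Wy$ is a sum of independent centered terms, each bounded by two, with total variance at most $2nd$. Bernstein's inequality and a union bound over the $4^n$ choices give

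$$
\Pr\big(\|W\|_\square\le5n\sqrt d\big)\to1.\tag{S2}
$$

Put $\tilde W_{ij}=W_{ij}/(1-p_{ij})$, which equals one on every edge. Since $p\le1/2$, the same argument gives $\|\tilde W\|_\square\le10n\sqrt d$ with probability tending to one.

The exposure $e_1$ of a unit conflicts with its own $e_0$ and with both exposures of each neighbor. There are no other conflicts. The matrix

$$
M=\begin{pmatrix}\tilde W&\tilde W+I\\ \tilde W+I&0\end{pmatrix}
$$

therefore equals one on $\Omega$. Lemma S1(iii) gives $\kappa=O_p(\sqrt d)$.

**Step 2: The slack for the total effect.** The conflicts are now between $e_1$ for $i$ and $e_0$ for $j$, where $i$ and $j$ are within distance two. Apply Lemma S1(iii) with zero diagonal blocks and off-diagonal blocks

$$
L=G^2-P^2=GW+WP.
$$

We have $\|WP\|_\square\le d\|W\|_\square$. To bound $(Gx)^\top Wy$, split $Gx$ into its truncation to $[-2d,2d]$ and a remainder. With $d_j$ denoting the realized degrees,

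$$
\|GW\|_\square\le2d\|W\|_\square+\sum_j(d_j-2d)_+(d_j+d).
$$

The last sum is at most $3\sum_j(d_j-\mathrm Ed_j)^2$, which has mean at most $3nd$. By (S2), $\|L\|_\square=O_p(nd^{3/2})$.

It remains to sum $|1-L_{ij}|$ over pairs within distance two. Let $q_{ij}=(P^2)_{ij}$, so that $q_{ij}\le dp\le1$ and $\sum_jq_{ij}\le d^2$. Diagonal pairs, and adjacent pairs without a common neighbor, contribute $O(nd)$ in expectation.

For $i\ne j$, the number $c_{ij}$ of common neighbors is a sum of independent indicators with mean $q_{ij}$. Thus

$$
\mathrm E\big[|1-L_{ij}|\,\mathbb 1\{c_{ij}\ge1\}\big]\le\mathrm E[c_{ij}(c_{ij}-1)]+q_{ij}^2\le2q_{ij}^2.
$$

These terms sum to at most $2nd^3p$. Hence $\kappa=O_p(d^{3/2}+d^3p)$.

**Step 3: Bounds that hold in every experiment.** From here on, expectations are conditional on the network. Let $v\in\mathbb R^n$ be the weights for one of the two exposures. Let $\xi$ be $v-\mathbf 1$, possibly with a fixed set of coordinates set to zero. By (F1), and since $\sum_jp_{ij}^2\le dp$,

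$$
\mathrm E\|v\|^2\le2nR,\qquad \mathrm E\|P\xi\|^2\le2nRdp.\tag{S3}
$$

For $T>0$, the inequality $(v_i-T)_+\le v_i^2/(4T)$ gives

$$
\mathrm E\sum_i(v_i-T)_+\le\frac{nR}{2T}.\tag{S4}
$$

**Step 4: The variance for the direct effect.** A fixed set $U$ of units spans no edge with probability at most $\exp(-\mathbf 1_U^\top P\mathbf 1_U/2)$. Also $\sum_Ud^{-|U|}\le e^{n/d}$. With probability at least $1-e^{-n/d}$, every set that spans no edge therefore satisfies

$$
\mathbf 1_U^\top P\mathbf 1_U\le2|U|\log d+4n/d.\tag{S5}
$$

Fix such a network and any experiment with $V\ge0$. Let $v$ be the weights for $e_1$. Their support spans no edge. Put $T=2R/a$, $x=\min(v,T)$ and $h=v-x$.

Include each unit $i$ in $U$ independently with probability $x_i/T$. Taking expectations in (S5) gives

$$
\mathrm E[x^\top Px]\le2Tn\log d+4T^2n/d.
$$

On the other hand, $h^\top Ph\ge0$, so

$$
x^\top Px\ge(v-2h)^\top Pv=(v-2h)^\top P\mathbf 1+(v-2h)^\top P(v-\mathbf 1).
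$$

By (S4), the first term has mean at least $and-ndR/T=and/2$. Since $|v_i-2h_i|\le v_i$, (S3) and the Cauchy–Schwarz inequality show that the second has mean at least $-2nR\sqrt{dp}$. Combining the bounds,

$$
\frac{ad}2\le2R\sqrt{dp}+\frac{4R\log d}{a}+\frac{16R^2}{a^2d}.
$$

One of the three terms on the right is at least $ad/6$. This proves the lower bound in (a).

**Step 5: The variance for the total effect.** There are disjoint sets of units $\mathcal X$ and $\mathcal Y$, depending only on $P$, each of size at least $n/3$, such that

$$
\sum_{i\in\mathcal X}p_{ij}\ge ad/4\quad\text{for all }j\in\mathcal Y.
$$

Indeed, for a uniformly random $\mathcal X$, Chebyshev's inequality shows that a given $j$ violates the bound with probability at most $4p/(a^2d)\to0$.

For $U,U'\subseteq\mathcal X$, define

$$
f_j(U)=1-\prod_{i\in U}(1-p_{ij}),\qquad \Phi(U,U')=\sum_{j\in\mathcal Y}f_j(U)f_j(U').
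$$

Call $U$ and $U'$ *separated* if they are disjoint and no unit in $\mathcal Y$ has a neighbor in both. A fixed disjoint pair is separated with probability at most $e^{-\Phi(U,U')}$. Also $\sum_{U,U'}d^{-2(|U|+|U'|)}\le e^{2n/d^2}$. With probability at least $1-e^{-n/d^2}$, all separated pairs therefore satisfy

$$
\Phi(U,U')\le2(|U|+|U'|)\log d+3n/d^2.\tag{S6}
$$

Fix such a network. Let $\Lambda=8000/a^2$, $T=d^2/(\Lambda\log d)$ and $\delta=a/96$. Suppose that some experiment with $V\ge0$ has $R\le\delta T$.

Let $x$ and $x'$ be its weights for $e_1$ and $e_0$, truncated at $T$ and set to zero outside $\mathcal X$. Their supports are separated. By (S3), (S4) and $dp\to0$,

$$
\mathrm E\|Px-P\mathbf 1_{\mathcal X}\|_1\le n\sqrt{2Rdp}+\frac{ndR}{2T}\le\delta nd,
$$

and the same holds for $x'$. Call $j\in\mathcal Y$ *covered* if both $(Px)_j$ and $(Px')_j$ are at least $ad/8$. By Markov's inequality, the expected number of covered units is at least $n/3-16\delta n/a=n/6$.

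Given the weights, draw $U$ and $U'$ by independent inclusions with probabilities $x_i/T$ and $x_i'/T$. Since $d/T\to0$, a covered unit satisfies

$$
\mathrm E[f_j(U)\mid V]\ge1-e^{-(Px)_j/T}\ge\frac{ad}{16T},
$$

and likewise for $U'$. Hence

$$
\mathrm E[\Phi(U,U')]\ge\frac n6\Big(\frac{ad}{16T}\Big)^2=\frac{8000}{1536}\cdot\frac{n\log d}{T}>\frac{5n\log d}{T}.
$$

But (S6) bounds this mean by $4n\log d/T+3n/d^2\le5n\log d/T$. The contradiction shows that $R^*\ge\delta T$, which is the lower bound in (b).

**Step 6: Weights of arbitrary sign.** Suppose that $p_{ij}\ge ad/n$ for $i\ne j$, and let $C$ be a large constant depending on $a$.

In case (a), put $m=\lceil Cn\log d/d\rceil$, and let $\mathcal X$ contain all units. A set of size $m$ violates (S5), so fewer than $m$ units have exposure $e_1$.

In case (b), put $m=\lceil Cn\log d/d^2\rceil$. Two subsets of $\mathcal X$ of size $m$ have $\Phi\ge(n/3)(adm/(2n))^2$, which violates (S6). One of the two exposures thus occurs fewer than $m$ times in $\mathcal X$.

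In both cases, there is a fixed exposure whose weights $v$ have fewer than $m$ nonzero entries in $\mathcal X$ with probability at least $1/2$. We may assume $R\le n/144$, since otherwise the claimed bound already holds. Chebyshev's inequality then gives $\sum_{i\in\mathcal X}v_i\ge n/6$ with probability at least $3/4$.

When both events occur, $\|v\|^2\ge n^2/(36m)$. By (S3), $2nR\ge n^2/(144m)$. So $R\ge n/(288m)$, as required. ∎

### S1.6 Proposition 1: Elementary Bounds

For (a), take $w$ from (F1) and set $S=\mathrm{diag}(w)-A$. This pair is feasible in Definition 1.

For (b), let $s_t$ be independent uniform signs, and put $\theta^\pm=\sum_ts_t(\mathbf 1_{I_t}\pm\mathbf 1_{J_t})$. An optimal $S$ satisfies $0\le\theta^\top S\theta\le n\kappa$ on $\Theta$. The means of this form at $\theta^+$ and $\theta^-$ differ by $4\sum_t|I_t||J_t|$, which gives the bound. Taking the two exposures of each unit as $I_t$ and $J_t$ gives $\kappa\ge4$. ∎

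### S1.7 Corollaries 1 and 2: Exact Coverage

In Corollary 1, $R/n=O(\mathrm{Var}(\hat\tau))$. Theorem 2, with $\varepsilon$ as in Section S1.3, shows that $(\hat\tau'-\hat\tau)^2$ and $\hat v-\mathrm{Var}(\hat\tau)$ are both $o_p(\mathrm{Var}(\hat\tau))$. Slutsky's theorem completes the proof.

For Corollary 2, we use a symmetric variant of the design of Kandiros et al. (2024). Mark each coordinate independently with probability $q=1/(8D)$. Observe the marked coordinates that conflict with no other marked coordinate, and give them the weights $V_k=q^{-1}(1-q)^{-|\Gamma(k)|}$. All other weights are zero.

Then $8D-1\le A_{kk}\le64D/7$. For distinct coordinates that do not conflict,

$$
0\le A_{k\ell}=(1-q)^{-|\Gamma(k)\cap\Gamma(\ell)|}-1\le\tfrac87\,q\,|\Gamma(k)\cap\Gamma(\ell)|.
$$

The absolute off-diagonal row sums are thus at most $D+D/7$. By Gershgorin's theorem, all eigenvalues of $A$ lie in $[5D,11D]$. It follows that $R$ is of order $D$, that $\beta$ is bounded, and that (1) holds. Moreover, $\sigma^2=\theta^\top A\theta\ge5cnD$ when $\|\theta\|^2\ge cn$.

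The variables $X_k=(V_k-1)\theta_k$ have dependency neighborhoods of size at most $\Delta=D^2+1$. They satisfy $\mathrm E|X_k|^3=O(D^2)$ and $\mathrm EX_k^4=O(D^3)$. By Ross (2011, Section 3.2), the Wasserstein distance between $\sum_kX_k/\sigma$ and the standard normal law is at most a universal constant times

$$
\frac{\Delta^2}{\sigma^3}\sum_k\mathrm E|X_k|^3+\frac{\Delta^{3/2}}{\sigma^2}\Big(\sum_k\mathrm EX_k^4\Big)^{1/2}=O\big(D^{9/2}/\sqrt n\big)=o(1).
$$

Corollary 1 therefore applies along every sequence in the stated set, which gives the uniform claim. ∎
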